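# Weak sharp minima with unbounded solution sets: recession and globalization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Burke and Deng left open two questions about weak sharp minima in convex programming. The first is whether weak sharpness passes to the recession problem in a nonreflexive Banach space $X$. We answer it for each recession cone separately. Weak sharpness passes for all problems whose solution set has recession cone $K$ if and only if $X$ has an intersection property that we call reflexivity modulo $K$. For separable $X$ this means that $X^{**}$ is the sum of $X$ and the weak* closure of $K$. In particular, the recession theorem of Burke and Deng characterizes reflexive spaces. The second question is what must be added to weak sharpness on bounded sets to make it global. We find the weakest such condition on the solution set. If this set has nonempty relative interior, as it does in finite dimensions, the condition is that it lie within bounded distance of its recession cone and be the intersection of its tangent cones at the points of a bounded subset.

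**Keywords:** weak sharp minima, boundedly weak sharp minima, recession function, reflexivity, hyperbolic set, linear regularity, global error bound

## 1. Introduction

Let $X$ be a real Banach space, $S\subset X$ a closed convex set, and $f:X\to\mathbb R\cup\{+\infty\}$ a lower semi-continuous convex function that is finite somewhere on $S$. We call $(f,S)$ a *problem*, and always assume that its solution set $\bar S=\arg\min_S f$ is nonempty. Write $\psi_C$ and $d_C$ for the indicator and distance functions of a set $C$, and put $f_0=f+\psi_S-\min_S f$. Then $\bar S$ is a set of *weak sharp minima* with modulus $\alpha>0$ if

$$f_0(x)\ge \alpha\, d_{\bar S}(x)\qquad\forall x\in X. \tag{1}$$

In this case we say that the problem is *weak sharp*. It is *boundedly weak sharp* if the inequality holds on each bounded set, with a modulus that depends on the set.

The notion is due to Ferris (1988) and was developed by Burke and Ferris (1993). It is the abstract form of the error bound of Hoffman (1952), and it includes the linear regularity of convex sets (Burke and Deng, 2005). When $\bar S$ is unbounded, (1) involves the behavior of the problem at infinity. Burke and Deng (2002) prove two theorems on this behavior, both for reflexive $X$ and under a subdifferential addition formula.

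Their Theorem 4.2 states that if $(f,S)$ is weak sharp, then so is the *recession problem* $(f^\infty,S^\infty)$, with the same modulus. They ask whether this is true in general Banach spaces.

Their Theorem 6.5 states that a boundedly weak sharp problem is weak sharp if

$$\bar S=\bar S^\infty+D\quad\text{for a bounded closed convex set } D. \tag{2}$$

They show that weak sharpness of the recession problem cannot replace (2), and they leave open the question of the weakest condition that can.

In this paper we answer the first question, and we answer the second for conditions that, like (2), concern the solution set.

For the first, we introduce *reflexivity modulo a closed convex cone* $K$. This property holds when $X$ is reflexive and when $K$ has interior, and it fails for the nonnegative cones of $c_0$ and $\ell^1$. Theorem 4.1 gives a dichotomy. If the property holds, then every weak sharp problem with $\bar S^\infty\supset K$ has a weak sharp recession problem, and the loss in the modulus is bounded by a factor depending only on $X$ and $K$. If it fails, then no prescribed rate of growth survives, even for distance functions with $\bar S^\infty=K$.

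For the second, Theorem 5.3 shows that the exact condition is the linear regularity of the tangent cones to $\bar S$ at the points of some bounded subset. When $\bar S$ has nonempty relative interior, this splits into two independent geometric conditions:

$$\bar S\subset \bar S^\infty+r\mathbb B\quad\text{and}\quad \bar S=\bigcap_{x\in\bar S\cap r\mathbb B}\big(x+T_{\bar S}(x)\big)\qquad\text{for some } r>0.$$

Together they are strictly weaker than (2), already in $\mathbb R^3$. In finite dimensions we also determine the solution sets for which even uniformity on bounded sets can be dropped (Theorem 6.1).

Many characterizations of (1) in terms of the objective function are known. See Klatte and Li (1999), Zălinescu (2003), Zheng and Ng (2004), and recently Han (2026). They require an estimate that is uniform over an unbounded set, and Theorem 5.3 says when the geometry of $\bar S$ supplies this uniformity.

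The closest relatives of Theorem 4.1 are in Banach space theory. Davis and Lindenstrauss (1972) construct total nonnorming subspaces of $X^*$ when $X^{**}/X$ is infinite dimensional. For every nonreflexive $X$, Ostrovskii (2011) constructs a convex subset of $X^*$ whose weak* closure is not reached by bounded nets. From this literature we borrow the device of perturbing vectors by small multiples of elements of the bidual. Theorem 3.4 extends Ostrovskii's result to subsets of a given polar cone.

We denote the closed unit balls of $X$ and $X^*$ by $\mathbb B$ and $\mathbb B^\circ$, the convex hull by $\operatorname{co}$, and the norm and weak* closures by $\operatorname{cl}$ and $\operatorname{cl}^*$. For a nonempty closed convex set $C$, the tangent, normal and recession cones are $T_C(x)$, $N_C(x)$ and $C^\infty$. The interior of $C$ relative to its closed affine hull is $\operatorname{ri}C$. The polar of a cone $K$ is $K^\circ=\{p\in X^*\mid \langle p,x\rangle\le0\ \forall x\in K\}$. The classical theorems that we use are stated in Appendix A.

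## 2. Preliminary results

Given a nonempty closed convex set $C$ and $x\in C$, define

$$\delta_x(y)=d_{x+T_C(x)}(y)=\max\{\langle u,y-x\rangle\mid u\in\mathbb B^\circ\cap N_C(x)\}. \tag{3}$$

For the second equality see Burke and Deng (2002), Theorem A.1. The function $\delta_x$ is convex and 1-Lipschitz, and $0\le\delta_x\le d_C$. The following facts are essentially known (Burke and Deng, 2002; Zheng and Ng, 2004).

**LEMMA 2.1** *Let $(f,S)$ have solution set $C$, and let $\alpha>0$.*

1. *For $x\in C$, the inclusion $\alpha\mathbb B^\circ\cap N_C(x)\subset\partial f_0(x)$ holds if and only if $f_0\ge\alpha\delta_x$ on $X$.*
2. *If $f_0\ge\alpha d_C$ in a neighborhood of $x\in C$, then $f_0\ge\alpha\delta_x$ on $X$.*
3. *For all $y\in X$, $\ d_C(y)=\sup\{\delta_x(y)\mid x\in C,\ \|x-y\|\le d_C(y)+1\}$.*

*Proof.* Part 1 follows from (3), since $f_0(x)=0$. For Part 2, put $y_t=x+t(y-x)$. For small $t>0$,
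$$tf_0(y)\ge f_0(y_t)\ge\alpha d_C(y_t)\ge\alpha\delta_x(y_t)=t\alpha\delta_x(y).$$

For Part 3, let $0<\epsilon<1$. By Part 6 of Theorem A.1, there is an $x\in C$ with $\|x-y\|\le d_C(y)+1$ that minimizes $\|\cdot-y\|+\epsilon\|\cdot-x\|$ over $C$. By convexity and continuity, $x$ also minimizes this function over $x+T_C(x)$. For $z$ in the latter set we obtain
$$\|x-y\|\le\|z-y\|+\epsilon(\|z-y\|+\|x-y\|).$$
Hence $\delta_x(y)\ge\frac{1-\epsilon}{1+\epsilon}d_C(y)$. ∎

By Burke and Deng (2002), Lemma B.1, the function $f_0^\infty$ equals $f^\infty+\psi_{S^\infty}$, is nonnegative, and vanishes exactly on $\bar S^\infty$. So the recession problem is weak sharp with modulus $\alpha$ precisely when $f_0^\infty\ge\alpha d_{\bar S^\infty}$. Recall also that $f_0^\infty(y)=\lim_{t\to\infty}f_0(\bar x+ty)/t$ for $\bar x\in\bar S$. In particular, for $\bar x\in C$,

$$d_C^\infty(y)=\sup_{n\ge1} d_{(C-\bar x)/n}(y),\qquad\text{while}\qquad C^\infty=\bigcap_{n\ge1}\frac{C-\bar x}{n}. \tag{4}$$

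The next lemma reduces the construction of counterexamples to that of sequences of cones.

**LEMMA 2.2** *Let $K_1\supset K_2\supset\cdots$ be closed convex cones, and let $C=\{x\mid d_{K_n}(x)\le n\ \ \forall n\}$. Then $C$ is closed and convex, $C^\infty=\bigcap_nK_n$, and $d_C^\infty\le\sup_n d_{K_n}$.*

*Proof.* The first two assertions hold because $0\in C$ and each $d_{K_n}$ is continuous and sublinear. Let $y\in X$, $\eta>\sup_nd_{K_n}(y)$ and $t>0$. Choose $N\ge t(\|y\|+\eta)$ and $z\in K_N$ with $\|y-z\|<\eta$. Then $d_{K_n}(tz)=0$ for $n\le N$, and $d_{K_n}(tz)\le\|tz\|\le n$ for $n>N$. Thus $tz\in C$, and $d_C(ty)/t\le\eta$. ∎

## 3. Reflexivity modulo a cone

In this section and the next, $K\subset X$ is a nonempty closed convex cone.

**DEFINITION 3.1** *A* $K$-chain *is a decreasing sequence of closed convex sets $A_n\subset X$ such that $A_n+K\subset A_n$ for all $n$ and $\sup_nd_{A_n}(0)<\infty$. The space $X$ is* reflexive modulo $K$ *if every $K$-chain has nonempty intersection.*

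In view of (4), we need a quantitative form of this property:

$$\bigcap_nA_n\neq\emptyset\quad\text{and}\quad d_{\bigcap_nA_n}\le\kappa\,\sup_nd_{A_n}\qquad\text{for every $K$-chain } (A_n). \tag{5}$$

**LEMMA 3.2**

1. *If $K$ is a subspace, then $X$ is reflexive modulo $K$ if and only if $X/K$ is reflexive.*
2. *If $\mathbb B\subset W-K$ for a weakly compact set $W\subset\kappa\mathbb B$, then (5) holds. In particular, (5) holds with $\kappa=1$ if $X$ is reflexive, and with some $\kappa$ if $K$ has interior.*

*Proof.* If $K$ is a subspace, the $K$-chains are the preimages of the $\{0\}$-chains in $X/K$. So Part 1 follows from Part 1 of Theorem A.1.

For Part 2, let $r>\sup_nd_{A_n}(x)$. Each $A_n$ meets $x+r\mathbb B$, and therefore meets $x+rW$. By weak compactness, so does $\bigcap_nA_n$. If $X$ is reflexive, take $W=\mathbb B$. If $e+\mathbb B\subset K$, take $W=\{e\}$. ∎

For the nonnegative cones of $C[0,1]$ and $L^\infty[0,1]$, the choice $W=\{1\}$ gives $\kappa=1$. On the other hand, $c_0$ and $\ell^1$ are not reflexive modulo their nonnegative cones. This is shown by the respective chains
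$$\{x\mid x_i\ge1\ \ \forall i\le n\}\qquad\text{and}\qquad\Big\{x\ge0\ \Big|\ \sum_{i\ge n}x_i\ge1\Big\}.$$

We now show that the constant in (5) always exists. The proof is a gliding hump argument. Since the relation between a chain and its intersection is not linear, each partial sum has to be stabilized before the next term is added.

**THEOREM 3.3** *If $X$ is reflexive modulo $K$, then (5) holds for some $\kappa>0$.*

*Proof.* For bounded sequences $a,b$ in $X$, write $b\prec a$ if $b_n\in\operatorname{co}\{a_k\mid k\ge n\}$ for every $n$. This relation is transitive. By hypothesis, the set
$$U(a)=\bigcap_n\operatorname{cl}\big(\operatorname{co}\{a_k\mid k\ge n\}+K\big)$$
is nonempty. If $x\in U(a)$, then $d_K(x-b_n)\to0$ for some $b\prec a$.

*Step 1. For every bounded sequence $a$ there are $a'\prec a$ and $m>0$ such that $d_{U(b)}(0)<m$ for all $b\prec a'$.*

Otherwise there are sequences $a\succ b^1\succ b^2\succ\cdots$ with $d_{U(b^j)}(0)\ge j$. The bounded sequence $c_n=b_n^n$ satisfies $c_n\in\operatorname{co}\{b^j_k\mid k\ge n\}$ for $n\ge j$. Hence $U(c)\subset U(b^j)$ for all $j$. This forces $U(c)=\emptyset$, a contradiction.

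*Step 2. There is an $M>0$ such that, for every $K$-chain with $\sup_nd_{A_n}(0)<1$, some $z\in M\mathbb B$ satisfies $\sup_nd_{A_n}(z)<1/2$.*

Suppose not. We construct bounded sequences $s^j$, starting from $s^0=0$. Step 1, applied to $-s^{j-1}$, gives $t^j\prec s^{j-1}$ and $m_j>0$ with

$$d_{U(-b)}(0)<m_j\qquad\forall b\prec t^j. \tag{6}$$

Take a chain $(A_n^j)_n$ for which the assertion fails with $M=4^j(m_j+j)$. Choose $a_n^j\in A^j_n\cap\mathbb B$, and put $s^j=t^j+4^{-j}a^j$. Then $\|s^j_n\|\le1/3$, and induction on $l$ gives

$$s^l_n\in\operatorname{co}\{s^j_k\mid k\ge n\}+\Big(\sum_{i=j+1}^{l}4^{-i}\Big)\mathbb B\qquad\text{for } l\ge j. \tag{7}$$

Let $c_n=s_n^n$, take $x\in U(c)$, and fix a positive integer $j\ge\|x\|$. By (7), there are $b\prec t^j$ and $a\prec a^j$ such that

$$\limsup_n\, d_K(x-b_n-4^{-j}a_n)\le 4^{-j}/3. \tag{8}$$

By (6), there is an $x'\in U(-b)$ with $\|x'\|<m_j$. Choose $b'\prec b$ with $d_K(x'+b'_n)\to0$, and form $a'\prec a$ with the same convex coefficients. Since $d_K$ is convex, (8) remains true for $b'$ and $a'$. Since $d_K$ is sublinear, the point $z=4^j(x+x')$ satisfies
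$$\limsup_n d_K(z-a_n')\le1/3.$$
Now $a'_n+K\subset A^j_n$, and $d_{A^j_n}(z)$ is nondecreasing in $n$. Therefore $\sup_nd_{A_n^j}(z)\le1/3$. As $\|z\|\le4^j(m_j+j)$, this contradicts the choice of the $j$th chain.

*Step 3.* Given a $K$-chain, let $\phi=\sup_nd_{A_n}$. This function is finite and 1-Lipschitz. Suppose that $\phi(x_0)<r$. Step 2, applied to the chain $(A_n-x_0)/r$, gives $x_1$ with $\|x_1-x_0\|\le Mr$ and $\phi(x_1)<r/2$. Iteration produces a Cauchy sequence whose limit $\bar x$ satisfies $\phi(\bar x)=0$ and $\|\bar x-x_0\|\le2Mr$. Thus (5) holds with $\kappa=2M$. ∎

In separable spaces the property has a simple description. Let $K^{**}=\{\xi\in X^{**}\mid\xi\le0\text{ on }K^\circ\}$, which is the weak* closure of $K$ in $X^{**}$.

**THEOREM 3.4** *Consider the following statements:*

1. *$X$ is reflexive modulo $K$.*
2. *$X^{**}=X+K^{**}$.*
3. *For every convex set $\Gamma\subset K^\circ$, $\ \operatorname{cl}^*\Gamma=\bigcup_{r>0}\operatorname{cl}^*(\Gamma\cap r\mathbb B^\circ)$.*

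*Statements 2 and 3 are equivalent and imply Statement 1. If $X$ is separable, all three are equivalent.*

*Proof.* Statement 2 says that every $\xi\in X^{**}$ is majorized on $K^\circ$ by an element of $X$. By a change of sign, it also says that every $\xi$ is minorized on $K^\circ$ by an element of $X$.

[2 ⇒ 1]: Given a $K$-chain, let $\xi$ be a weak* cluster point of a bounded sequence $a_n\in A_n$. Choose $x\in X$ with $x\le\xi$ on $K^\circ$. If $x\notin A_n$ for some $n$, there is a $p\in X^*$ with $\langle p,x\rangle>\sup_{A_n}p$. Then $p\in K^\circ$ and $\sup_{A_n}p\ge\xi(p)\ge\langle p,x\rangle$, a contradiction.

($X$ separable) [1 ⇒ 2]: Suppose that $\xi$ has no minorant. Then the closed sets $H_p=\{x\mid\langle p,x\rangle\le\xi(p)\}$, $p\in K^\circ$, have empty intersection. By the Lindelöf property, so do countably many of them, say $H_{p_1},H_{p_2},\dots$ But $A_n=\bigcap_{i\le n}H_{p_i}$ is a $K$-chain by Part 2 of Theorem A.1.

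[2 ⇒ 3]: By Part 5 of Theorem A.1, there is a $\gamma$ such that every $\xi$ of norm one has a majorant in $\gamma\mathbb B$. Let $p\in\operatorname{cl}^*\Gamma$, let $r>\gamma\|p\|$, and let $V$ be a convex weak* neighborhood of $p$. If $\Gamma\cap V$ were disjoint from $r\mathbb B^\circ$, some $\xi$ of norm one would satisfy $\xi\ge r$ on $\Gamma\cap V$. So would its majorant $x\in\gamma\mathbb B$. Since $p\in\operatorname{cl}^*(\Gamma\cap V)$, this gives $\langle p,x\rangle\ge r$, which is impossible. Hence $p\in\operatorname{cl}^*(\Gamma\cap r\mathbb B^\circ)$.

[3 ⇒ 2]: Suppose that $\xi$ has no majorant. Then $G=\{p\in K^\circ\mid\xi(p)=1\}$ is nonempty, and we claim that $0\in\operatorname{cl}^*G$. If not, some $x\in X$ satisfies $x\ge1$ on $G$. The convex cone $\{(\xi(p)-\langle p,x\rangle,\ \xi(p))\mid p\in K^\circ\}$ then misses the open positive quadrant. Separation in $\mathbb R^2$ gives $\theta\in[0,1]$ with $\xi\le\theta x$ on $K^\circ$, a contradiction.

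So there is a weak* null net $(g_\nu)$ in $G$. Choose $p_0\in K^\circ$ and $e\in X$ with $\langle p_0,e\rangle=1$, and consider the convex set
$$\Gamma=\{p\in K^\circ\mid\langle p,e\rangle>0,\ \ \xi(p)\ge1/\langle p,e\rangle\}.$$
If $s,t>0$ and $s\xi(p_0)+t>1/s$, then $sp_0+tg_\nu$ is eventually in $\Gamma$. Hence $sp_0\in\operatorname{cl}^*\Gamma$ for all $s>0$, and so $0\in\operatorname{cl}^*\Gamma$. But $\langle\cdot,e\rangle$ is bounded away from zero on bounded subsets of $\Gamma$. Thus Statement 3 fails. ∎

**EXAMPLE 3.5** The separability assumption cannot simply be omitted. Let $X$ consist of the bounded functions with countable support on an uncountable set, with the supremum norm, and let $K$ be the nonnegative cone. Every bounded sequence has an upper bound in $X$, so Statement 1 holds. Let $\xi$ be a weak* cluster point of the increasing net of characteristic functions of finite sets. A minorant of $\xi$ on $K^\circ$ would be at least 1 at every point, so Statement 2 fails.

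## 4. Weak sharp minima of the recession problem

We can now answer the first question.

**THEOREM 4.1** *For a closed convex cone $K$ in a Banach space $X$, the following statements are equivalent:*

1. *$X$ is reflexive modulo $K$.*
2. *There is a $\kappa>0$ such that, whenever a problem with $\bar S^\infty\supset K$ is weak sharp with modulus $\alpha$, its recession problem is weak sharp with modulus $\alpha/\kappa$.*
3. *Every weak sharp problem with $\bar S^\infty=K$ has a weak sharp recession problem.*
4. *There is a function $\varphi:(0,\infty)\to(0,\infty)$ such that every nonempty closed convex set $C$ with $C^\infty=K$ satisfies, for some $c>0$,*
$$d_C^\infty(y)\ge c\,\varphi(d_K(y))\qquad\forall y\in\mathbb B\setminus K.$$

*In Statement 2 one may take any $\kappa$ for which (5) holds.*

**REMARK.** No addition formula is assumed. The counterexamples are problems of the form $(d_C,X)$, for which the formula holds trivially.

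*Proof.* [1 ⇒ 2]: Take $\kappa$ as in (5), which is possible by Theorem 3.3. For $\bar x\in\bar S$, the sets $(\bar S-\bar x)/n$ form a $K$-chain. By (1), (4) and (5),
$$f_0^\infty\ge\alpha\, d_{\bar S}^\infty\ge(\alpha/\kappa)\,d_{\bar S^\infty}.$$

[2 ⇒ 3]: This is immediate.

[3 ⇒ 4]: Apply Statement 3 to $(d_C,X)$ and take $\varphi(t)=t$.

[4 ⇒ 1]: Suppose that $X$ is not reflexive modulo $K$, and let $\varphi$ be given. By Lemma 2.2, it is enough to find decreasing closed convex cones $K_n$ and points $y_j\in\mathbb B\setminus K$ such that

$$\bigcap_nK_n=K\qquad\text{and}\qquad\lim_{j\to\infty}\frac{\sup_nd_{K_n}(y_j)}{\varphi(d_K(y_j))}=0. \tag{9}$$

*Case 1: $K$ is not a subspace.* Take a $K$-chain $(A_n)$ with empty intersection, scaled so that all the sets $D_n=A_n\cap\mathbb B$ are nonempty. Choose $e\in K\setminus(-K)$ with $\|e\|=1/2$, and $p\in K^\circ$ with $\langle p,e\rangle=-2$. By Lemma 3.2, $K$ has empty interior, so there are $y_j\in\mathbb B\setminus K$ with $y_j\to e$. Put $\epsilon_j=\min\{1,\varphi(d_K(y_j))\}/j$. After discarding finitely many indices,

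$$\langle p,y_j\rangle+\epsilon_j\|p\|\le-1\qquad\forall j. \tag{10}$$

Let $K_n$ be the closed convex cone generated by $K$ and all the sets $y_j+\epsilon_jD_n$. These cones decrease, and $d_{K_n}(y_j)\le\epsilon_j$. This gives the limit in (9).

Now let $z\in\bigcap_nK_n$. Since $D_n$ is convex, $z$ is the limit of points
$$z_n=k_n+w_n+\mu_na_n,\qquad w_n=\sum_j\lambda_{nj}y_j,\qquad\mu_n=\sum_j\lambda_{nj}\epsilon_j,$$
where $k_n\in K$, $a_n\in D_n$, $\lambda_{nj}\ge0$, and the sums are finite. By (10), the numbers $\lambda_n=\sum_j\lambda_{nj}$ satisfy $\lambda_n\le-\langle p,z_n\rangle$, so they are bounded. The closed convex hull of $\{y_j\}$ is compact by Part 4 of Theorem A.1. Passing to a subsequence, we may therefore assume that $w_n\to w$ and $\mu_n\to\mu$.

If $\mu>0$, then the points $(z_n-w_n)/\mu_n=a_n+k_n/\mu_n\in A_n$ converge. Their limit lies in every $A_n$, which is impossible. Hence $\mu=0$, and $\lambda_{nj}\le\mu_n/\epsilon_j\to0$ for each $j$. Since $y_j\to e$ and $(\lambda_n)$ is bounded,
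$$\|w_n-\lambda_ne\|\le\sum_j\lambda_{nj}\|y_j-e\|\to0.$$
Thus $z=\lim_n(k_n+\lambda_ne)\in K$, and (9) holds.

*Case 2: $K$ is a subspace.* By Lemma 3.2 and Part 1 of Theorem A.1, $X/K$ contains a separable nonreflexive closed subspace $Y$. Take $\xi\in Y^{**}\setminus Y$ of norm one. By Part 3 of Theorem A.1, there is a weak* null sequence $(g_n)$ in $Y^*$ with $\xi(g_n)=1$. Let $(q_i)$ be a weak* dense sequence in the unit ball of $Y^*$.

We select a subsequence, again denoted $(g_n)$, and unit vectors $v_j\in Y$. At step $j$, first choose $g_j$ so far out that $|\langle g_j,v_l\rangle|\le1/(2l)$ for all $l<j$. Then choose $v_j$ in the common kernel of $q_1,\dots,q_j,g_1,\dots,g_j$. It follows that $\langle q_i,v_j\rangle\le i/j$ and $\langle g_n,v_j\rangle\le1/(2j)$ for all $i,j,n$. So the functionals $p_{in}=q_i+2i\,g_n$ satisfy

$$\langle p_{in},v_j\rangle\le2i/j\qquad\text{and}\qquad\xi(p_{in})\ge2i-1\ge i. \tag{11}$$

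Let $L_N=\{v\in Y\mid\langle p_{in},v\rangle\le0\ \ \forall i,n\le N\}$. If $v$ lies in every $L_N$, then letting $n\to\infty$ gives $\langle q_i,v\rangle\le0$ for all $i$, so $v=0$.

By Part 2 of Theorem A.1, there is a $w_N\in Y$ with $\|w_N\|\le2$ and $\langle p_{in},w_N\rangle=\xi(p_{in})$ for $i,n\le N$. By (11), $v_j-(2/j)w_N\in L_N$. Hence $d_{L_N}(v_j)\le4/j$ for all $N$.

Let $K_N$ be the preimage of $L_N$ under the quotient map, and let $y_j\in\mathbb B$ be a preimage of $v_j/2$. Then $\bigcap_NK_N=K$, $d_K(y_j)=1/2$, and $d_{K_N}(y_j)\le2/j$. This proves (9). ∎

Two intersecting closed convex sets $C_1,C_2$ are *linearly regular* if $d_{C_1\cap C_2}\le\gamma\max\{d_{C_1},d_{C_2}\}$ for some $\gamma>0$.

**COROLLARY 4.2** *For a Banach space $X$, the following statements are equivalent:*

1. *$X$ is reflexive.*
2. *Weak sharpness always passes to the recession problem with the same modulus.*
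3. *Weak sharpness always passes to the recession problem with some modulus.*
4. *The recession cones of every linearly regular pair are linearly regular.*

*Proof.* Theorem 4.1 with $K=\{0\}$, together with Lemma 3.2, gives the equivalence of Statements 1, 2 and 3.

[3 ⇒ 4]: Take $f=\max\{d_{C_1},d_{C_2}\}$ and $S=X$. Then $\bar S^\infty=C_1^\infty\cap C_2^\infty$, and $f^\infty\le\max\{d_{C_1^\infty},d_{C_2^\infty}\}$ by (4).

[4 ⇒ 1]: Let $X$ be nonreflexive. After an equivalent renorming, $X=Y\times\mathbb R$ with norm $\|y\|+|s|$, where $Y$ is nonreflexive. Let $h$ be a convex 1-Lipschitz function on $Y$ with minimum value zero. The distance from $(y,s)$ to $\operatorname{epi}h$ is $[h(y)-s]_+$. Hence $\operatorname{epi}h$ and $Y\times\{0\}$ are linearly regular exactly when $(h,Y)$ is weak sharp. Theorem 4.1 provides $h=d_C$ such that $(h,Y)$ is weak sharp and $(h^\infty,Y)$ is not. Since $(\operatorname{epi}h)^\infty=\operatorname{epi}h^\infty$, Statement 4 fails. ∎

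**EXAMPLE 4.3** In $c_0$ the failure is easy to see. Let $q(x)=\sqrt{x_1^2+x_2^2}-x_1$, a function that appears in Example 6.6 of Burke and Deng (2002), and put
$$f(x)=\sup_{n\ge3}\,[q(x)-x_n-n]_+ .$$
At any $x$ only finitely many terms are positive. Raising the corresponding coordinates shows that $(f,c_0)$ is weak sharp with modulus 1. However, $f^\infty(x)=\sup_{n\ge3}[q(x)-x_n]_+$ can vanish only if $q(x)=0$, because $x_n\to0$. The point $(1,t,0,\dots)$ is at distance $|t|$ from $\bar S^\infty$, and there $f^\infty\le t^2/2$.

## 5. From boundedly weak sharp minima to weak sharp minima

We turn to the second question. In this section and the next, $C\subset X$ is a nonempty closed convex set.

**DEFINITION 5.1** *The set $C$ is* hyperbolic *if $C\subset C^\infty+R\mathbb B$ for some $R>0$. A nonempty set $Q\subset C$* determines *$C$ if $C=\bigcap_{x\in Q}(x+T_C(x))$.*

Hyperbolic sets are studied in Goossens (1986). Subsets of $\mathbb R^n$ of the more restrictive form (2) are called Motzkin decomposable (Goberna et al., 2010).

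The next lemma turns these two qualitative properties into an estimate. Its proof adapts the shrinking argument of Robinson (1975). Hyperbolicity plays the role of the bounded excess condition in Klatte and Li (1999).

**LEMMA 5.2** *If $C$ is hyperbolic, $\operatorname{ri}C\ne\emptyset$, and $Q$ determines $C$, then there is a $\tau>0$ such that*

$$d_C\le\tau\sup_{x\in Q}\delta_x. \tag{12}$$

*Proof.* Translate $C$ so that $0\in\operatorname{ri}C$, and let $M$ be its closed span. Choose $\rho,R>0$ with $\rho\mathbb B\cap M\subset C\subset C^\infty+R\mathbb B$. Put $h=\sup_{x\in Q}\delta_x$.

Let $y\in M$ and $s>h(y)/\rho$. For $x\in Q$, the convex set $H=x+T_C(x)$ lies between $\rho\mathbb B\cap M$ and $M$. Hence
$$y\in H+s(\rho\mathbb B\cap M)\subset(1+s)H.$$
Since $Q$ determines $C$, the point $c=y/(1+s)$ lies in $C$. Choose $k\in C^\infty$ with $\|c-k\|\le R$. Then $c+sk\in C$ and $\|y-c-sk\|\le sR$. Thus $d_C\le(R/\rho)h$ on $M$.

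For $y\in X$ and $m\in M$, the Lipschitz continuity of $d_C$ and $h$ now gives
$$d_C(y)\le(1+R/\rho)\|y-m\|+(R/\rho)h(y).$$
Since $d_M\le h$, inequality (12) holds with $\tau=1+2R/\rho$. ∎

**THEOREM 5.3** *Let $X$ be a Banach space, and consider the following statements:*

1. *Every boundedly weak sharp problem with solution set $C$ is weak sharp.*
2. *Every boundedly weak sharp problem that has solution set $C$ and a weak sharp recession problem is weak sharp.*
3. *Inequality (12) holds for some nonempty bounded set $Q\subset C$ and some $\tau>0$.*
4. *$C$ is hyperbolic and is determined by a bounded subset.*

*Statements 1, 2 and 3 are equivalent and imply Statement 4. If $\operatorname{ri}C\neq\emptyset$, in particular if $X$ is finite dimensional, then all four are equivalent.*

*Proof.* [3 ⇒ 1]: Let $Q\subset r\mathbb B$, and suppose that $f_0\ge\alpha d_C$ on $(r+1)\mathbb B$. By Part 2 of Lemma 2.1, $f_0\ge\alpha\delta_x$ for all $x\in Q$. Hence $f_0\ge(\alpha/\tau)d_C$ on $X$.

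[1 ⇒ 2]: This is immediate.

[2 ⇒ 3]: Consider the problem given by
$$f(y)=\sup_{x\in C}\frac{\delta_x(y)}{1+\|x\|},\qquad S=\{y\mid d_C(y)\le1\}.$$
The function $f$ is convex and 1-Lipschitz, and it vanishes on $C$. If $r\mathbb B$ meets $C$ and $y\in r\mathbb B$, the points $x$ in Part 3 of Lemma 2.1 have norm at most $3r+1$. So $f\ge d_C/(3r+2)$ on $r\mathbb B$. The problem therefore has solution set $C$ and is boundedly weak sharp.

Since $d_C^\infty$ vanishes on $S^\infty$, we have $S^\infty=C^\infty$. Every feasible point of the recession problem is thus a solution, and that problem is weak sharp.

By Statement 2, $f\ge\alpha d_C$ on $S$ for some $\alpha>0$. By Parts 2 and 3 of Lemma 2.1, applied to $(f,X)$, this inequality holds on all of $X$. Choose $r\ge2/\alpha$ such that $Q=C\cap r\mathbb B$ is nonempty. The terms of the supremum with $x\notin Q$ are at most $\alpha d_C/2$, so
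$$\alpha d_C\le\max\Big\{\sup_{x\in Q}\delta_x,\ \alpha d_C/2\Big\}.$$
This gives (12) with $\tau=1/\alpha$.

[3 ⇒ 4]: By (12), $Q$ determines $C$. Let $Q\subset r\mathbb B$. For $c\in C$ and $x\in Q$ we have $2c-x\in x+T_C(x)$, so $\delta_x(2c)\le r$. Therefore $d_C(2c)<R:=\tau r+1$ for every $c\in C$.

We now use the doubling argument of Hyers (1941). Given $c_0\in C$, choose $c_{n+1}\in C$ with $\|c_{n+1}-2c_n\|\le R$. The sequence $2^{-n}c_n$ is Cauchy. Its limit belongs to $C^\infty$ and lies within distance $R$ of $c_0$. Thus $C$ is hyperbolic.

($\operatorname{ri}C\ne\emptyset$) [4 ⇒ 3]: This is Lemma 5.2. ∎

**REMARKS**

1. Statement 1 is automatically uniform. The proof gives one ball and one constant $\tau$, depending only on $C$, such that a modulus $\alpha$ on that ball yields the global modulus $\alpha/\tau$ for every problem with solution set $C$.
2. Suppose that $C=C^\infty+D$ with $D$ bounded, and let $x=k+d$ with $k\in C^\infty$ and $d\in D$. Since $x\pm k\in C$, every $u\in N_C(x)$ vanishes at $k$ and belongs to $N_C(d)$. Hence $\delta_x\le\delta_d$, and (12) holds with $Q=D$ and $\tau=1$ by Lemma 2.1. So (2) is sufficient in every Banach space.
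3. In finite dimensions, "boundedly" may be replaced by "locally" in the theorem, by Burke and Deng (2002), Corollary 6.4.

The next example shows that the two conditions in Statement 4 are independent, and that together they are strictly weaker than (2).

**EXAMPLE 5.4** The planar set $\{x\mid x_1>0,\ x_1x_2\ge1\}$ is hyperbolic. Its boundary is smooth, strictly convex and unbounded, so no bounded subset determines it.

For $\beta\ge1$ and $k>0$, let $q(w)=\|w\|_2-\beta w_1$ on $\mathbb R^2$, and put
$$C(\beta,k)=\{(w,z)\in\mathbb R^2\times\mathbb R\mid q(w)+k|z|\le1\}.$$
This set is the intersection of the two translated cones $H_\pm=\{(w,z)\mid q(w)\pm kz\le1\}$. These are the sets $x+T_{C(\beta,k)}(x)$ at the points $x=(0,\pm1/k)$. So two points determine $C(\beta,k)$. Its recession cone is $\{(w,z)\mid q(w)+k|z|\le0\}$.

For $\beta=1$ the recession cone is a ray, while the set contains the parabola $z=0$, $w_2^2=2w_1+1$. Thus $C(1,k)$ is not hyperbolic.

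For $\beta=2$ and $e_1=(1,0)$ we have $q(e_1)=-1$. Hence $C(2,k)+(e_1,0)\subset C(2,k)^\infty$, and all the statements of Theorem 5.3 hold. By the strict convexity of the Euclidean norm, every point of the unbounded curve $\{(w,0)\mid q(w)=1\}$ is an extreme point of $C(2,k)$. In a decomposition of the form (2), all extreme points lie in $D$. So $C(2,k)$ has no such decomposition.

**EXAMPLE 5.5** The hypothesis $\operatorname{ri}C\ne\emptyset$ cannot be omitted, even in Hilbert space. Let $C_k=C(2,k)$, let $X$ be the $\ell^2$-sum of copies of Euclidean $\mathbb R^3$, and let $C=\{x\in X\mid2^kx_k\in C_k\ \ \forall k\ge1\}$. Tangent and recession cones of $C$ are computed coordinatewise. By Example 5.4, $C$ is hyperbolic and is determined by two points.

Suppose that (12) holds with $Q\subset r\mathbb B$. Testing it on vectors with a single nonzero coordinate gives (12) for $C_k$, with the same $\tau$ and with $Q_k=C_k\cap2^kr\mathbb B$. Choose $\bar w$ with $q(\bar w)=1$ and $\|\bar w\|>2^kr$, and let $y=((1+t)\bar w,0)$ with $t>0$. Since $q$ is 3-Lipschitz, $d_{C_k}(y)\ge t/3$.

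If at most one of the two constraints is active at $x\in Q_k$, then $x+T_{C_k}(x)$ contains $H_+$ or $H_-$. In this case $\delta_x(y)\le t/k$.

Otherwise $x=(w,0)$ with $q(w)=1$, and $x+T_{C_k}(x)$ contains all points $(v,0)$ with $\langle\nabla q(w),v\rangle\le1$. These $w$ form a compact set on which $\langle\nabla q(w),\bar w\rangle<1$. So for small $t$ we have $\delta_x(y)=0$ at all such $x$.

It follows that $\tau\ge k/3$ for every $k$, a contradiction.

## 6. The normal cone inclusion with a pointwise modulus

A still weaker hypothesis is the normal cone inclusion with no uniformity at all:

$$\text{for each }x\in\bar S\text{ there is an }\alpha(x)>0\text{ with }\ \alpha(x)\mathbb B^\circ\cap N_{\bar S}(x)\subset\partial f_0(x). \tag{13}$$

In finite dimensions, the effect of this weakening is to replace bounded determining sets by finite ones.

**THEOREM 6.1** *Let $X$ be finite dimensional. Then the following statements are equivalent:*

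1. *Every problem with solution set $C$ that satisfies (13) is weak sharp.*
2. *$C$ is hyperbolic and is determined by a finite subset.*

*Proof.* [2 ⇒ 1]: Let $Q$ be a finite determining set, and let $\alpha=\min_{x\in Q}\alpha(x)$. By Lemmas 2.1 and 5.2, $f_0\ge\alpha\max_{x\in Q}\delta_x\ge(\alpha/\tau)d_C$.

[1 ⇒ 2]: By Lemma 2.1, boundedly weak sharp problems satisfy (13). So $C$ is hyperbolic by Theorem 5.3.

Suppose that no finite set determines $C$. Lemma B.1 gives points $y_n\notin C$ and integers $\nu(x)\ge1$, $x\in C$, such that $\delta_x(y_n)=0$ for $n>\nu(x)$. Let $f=\sup_{x\in C}\delta_x/\nu(x)$. By Lemma 2.1, the problem $(f,X)$ has solution set $C$ and satisfies (13). But $f(y_n)\le d_C(y_n)/n$, so it is not weak sharp. ∎

Polyhedra and the sets $C(2,k)$ satisfy Statement 2. A disk does not, although it satisfies the statements of Theorem 5.3.

## A. Results from functional analysis

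Parts 1 to 4 of the following theorem can be found in Megginson (1998). Part 5 is a case of the open mapping theorem for convex processes (Robinson, 1972). Part 6 is due to Ekeland (1974).

**THEOREM A.1** *Let $X$ be a Banach space.*

1. *(Eberlein, Šmulian) $X$ is reflexive if and only if every decreasing sequence of nonempty bounded closed convex sets has nonempty intersection, and if and only if every separable closed subspace is reflexive.*
2. *(Helly) For $\xi\in X^{**}$ and $p_1,\dots,p_n\in X^*$, there is an $x\in X$ with $\|x\|\le\|\xi\|+1$ and $\langle p_i,x\rangle=\xi(p_i)$ for all $i$.*
3. *(Banach) If $X$ is separable, every weak\* sequentially continuous element of $X^{**}$ belongs to $X$. Hence, for $\xi\in X^{**}\setminus X$, there is a weak\* null sequence $(g_n)$ with $\xi(g_n)=1$.*
4. *(Mazur) The closed convex hull of a compact subset of $X$ is compact.*
5. *If $X=Y+L$, where $Y$ is a closed subspace and $L$ is a closed convex cone, then $\mathbb B\subset(Y\cap\gamma\mathbb B)+L$ for some $\gamma>0$.*
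6. *Let $h$ be continuous and bounded below on a closed set $C\subset X$. For $x_0\in C$ and $\epsilon>0$, there is an $x\in C$ with $h(x)\le h(x_0)$ that minimizes $h+\epsilon\|\cdot-x\|$ over $C$.*

## B. Sets that are not finitely determined

The following lemma is similar in spirit to the characterization of polyhedra by hidden sets in Banakh and Hetman (2011). Here tangent cones take the place of half-spaces.

**LEMMA B.1** *Let $C$ be a nonempty closed convex subset of a finite dimensional space $X$, and suppose that no finite subset determines $C$. Then there are points $y_n\notin C$ such that, for each $x\in C$, the set $x+T_C(x)$ contains $y_n$ for all large $n$.*

*Proof.* We begin with a fact about any sequence of linear functionals $\ell_n$ on a finite dimensional space $V$:

(∗) *There are a subsequence and numbers $\epsilon_n>0$ such that, along this subsequence, any $v\in V$ with $|\ell_n(v)|\le\epsilon_n$ infinitely often satisfies $\ell_n(v)=0$ for all $n$.*

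We use induction on $\dim V$. If infinitely many $\ell_n$ are zero, take these. Otherwise pass to a subsequence with $\ell_n/\|\ell_n\|\to\ell\neq0$. Apply the induction hypothesis on $\ker\ell$, and reduce the resulting $\epsilon_n$ so that $\epsilon_n\le\|\ell_n\|/n$. Any $v$ with $|\ell_n(v)|\le\epsilon_n$ infinitely often then lies in $\ker\ell$, and (∗) follows.

Working in the affine hull of $C$, we may assume that $0$ is an interior point of $C$. The polar $C^\circ=\{u\mid u\le1\text{ on }C\}$ is then compact. If $E$ is the set of its nonzero extreme points, then $C=\{y\mid\langle u,y\rangle\le1\ \ \forall u\in E\}$.

Say that $x\in C$ *touches* $u\in E$ if $\langle u,x\rangle=1$. In that case $u\le1$ on $x+T_C(x)$. By hypothesis, for every finite subset of $C$ there is therefore an element of $E$ that none of its points touches.

Choose $u_n\in E$ recursively as follows. For each nonempty $I\subset\{1,\dots,n-1\}$ such that some point of $C$ touches all $u_i$, $i\in I$, fix one such point $x_I$. Take $u_n$ touched by none of the $x_I$. Then $u_n$ is not in the affine hull of $\{u_i\mid i\in I\}$ for any of these $I$. Consequently, the $u_n$ touched by any one point are affinely independent, and so they are finite in number.

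Apply (∗) to $\ell_n(t,x)=t-\langle u_n,x\rangle$ on $\mathbb R\times X$. After relabeling the subsequence, we have for each $x\in C$

$$1-\langle u_n,x\rangle>\epsilon_n\qquad\text{for all large } n. \tag{14}$$

Let $W_n$ be the open ball about $u_n$ of radius $\min\{\epsilon_n/n,\|u_n\|\}$. The compact convex set $\operatorname{co}(C^\circ\setminus W_n)$ contains $0$ but not the extreme point $u_n$. Hence there is a $y_n$ with $\langle u_n,y_n\rangle>1$ and $\langle v,y_n\rangle\le1$ for all $v\in C^\circ\setminus W_n$. In particular, $y_n\notin C$.

Suppose that $y_n\notin x+T_C(x)$. Then some $v\in N_C(x)$ satisfies $\langle v,y_n\rangle>\langle v,x\rangle$. Since $0$ is interior to $C$, we can scale $v$ so that $\langle v,x\rangle=1$. Then $v\in C^\circ\cap W_n$, and
$$1-\langle u_n,x\rangle=\langle v-u_n,x\rangle\le\epsilon_n\|x\|/n.$$
By (14), this can happen for only finitely many $n$. ∎
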